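# Nonparametric relative recursive regression across a large jump

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relative error regression is meant for responses that spread over several orders of magnitude. We ask how this spread affects the recursive estimator of Slaoui and Khardani. We work in a multiplicative model on $\mathbb R^d$ whose regression function is Lipschitz except for a jump by a factor $\Lambda$ across a smooth boundary, and we let first the sample size and then $\Lambda$ tend to infinity. For a compactly supported radial kernel, the asymptotic excess relative risk of the non-recursive estimator stays bounded in $\Lambda$. To match it with a stepsize $\gamma_0/n$ and $\gamma_0$ fixed, the recursive estimator needs a sample that is larger by a power of $\Lambda$. We then optimize over all deterministic stepsizes and bandwidths that satisfy standard convergence conditions, without regular variation or monotonicity. The smallest possible factor, averaged logarithmically over the sample sizes, is asymptotic to $\frac{ed}{d+1}\log\Lambda$, and it is attained with $\gamma_0=\frac{2d}{d+1}\log\Lambda$. We also obtain the sharp constant for the Gaussian kernel. Two restarted copies of the recursion bring the factor below $2.06$ for every $\Lambda$.

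**Keywords:** relative regression, stochastic approximation algorithm, stepsize selection, discontinuous regression, asymptotic efficiency

**MSC:** 62G08, 62L20, 62G20

## 1 Introduction

The predictor of a positive response $Y$ that minimizes the mean squared relative error (*MSRE*) given $X=x$ is
$$r(x)=\frac{\mathbb E[Y^{-1}\mid X=x]}{\mathbb E[Y^{-2}\mid X=x]},$$
see [10]. Kernel estimators of $r$ were introduced in [8] and extended to functional covariates in [6]. Recursive versions for data streams were proposed in [11] for functional data and by Slaoui and Khardani [12] in $\mathbb R^d$.

Recursion is usually found to cost little. Its efficiency in density estimation was studied by Hall and Patil [7]. For regularly varying stepsizes and bandwidths, Mokkadem, Pelletier and Slaoui [9] showed that the stepsize $1/n$ is optimal and that the loss depends only on the dimension. Expressed in sample size, their loss is a factor smaller than $e/2$. A family of recursive estimators of the ordinary regression function is analysed in [1]. In relative regression with a twice differentiable model, the ratio of the recursive and non-recursive optimal errors obtained in [12] depends only on $d$ and on the stepsize.

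However, the relative criterion is recommended in [12] when the values to be predicted have a wide range, and local smooth asymptotics hide the interaction between this range and the recursion. An observation enters the estimator with weight $Y^{-2}$, and the recursion keeps each observation at the bandwidth it had on arrival. An early small response, seen through a wide window, can therefore outweigh many later large ones. A larger stepsize forgets it sooner, but increases the variance. How much does recursion cost when the range is large, and which stepsize should be used?

We answer this question in the simplest model where the effect survives in the limit: the regression function jumps by a factor $\Lambda$ across a smooth boundary. The cost is the factor by which the sample must be enlarged to match the excess *MSRE* of the best non-recursive estimator with the same kernel. For a compactly supported kernel and the best bandwidth proportional to $n^{-1/(d+1)}$, the two stepsizes used in [12] have costs of order $\Lambda^{2d/(d+1)}$ and $\Lambda^2$. Our main result is that the optimal cost is asymptotic to $\frac{ed}{d+1}\log\Lambda$. The lower bound concerns logarithmic averages over $n$. It covers all deterministic stepsizes and bandwidths satisfying Assumption (A2) below, however irregular.

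Several ingredients have precedents. Jumps are known to give kernel estimators an integrated squared bias of the order of the bandwidth [13]. In image processing, ratios of smoothed powers are called counter-harmonic filters, and those of negative order are known to erode bright regions [2]. The compromise between forgetting and variance is classical in the tracking of a moving parameter [3], although here the data are identically distributed. Our restarted estimator is an overlapping form of the doubling trick [5], and the use of extra storage to recover efficiency appears in [7, 14]. To our knowledge, the unbounded cost of recursion, its sharp constant and the inequality behind it (Lemma 1) are new.

Section 2 defines the estimators and Section 3 states the results. Section 4 works out an example, Section 5 concludes, and Section 6 contains the proofs.

## 2 Presentation of estimates

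Let $(X_k,Y_k)_{k\ge1}$ be independent copies of $(X,Y)\in\mathbb R^d\times(0,\infty)$. We write $K_h(z)=h^{-d}K(z/h)$, use the convention $0/0=0$, and set
$$a=\frac1{d+1},\qquad\text{so that }1-ad=a.$$

The recursive estimator of [12] is $r_n=\phi_n/\psi_n$, where $\phi_0=\psi_0=0$ and
$$\begin{aligned}\phi_n(x)&=(1-\gamma_n)\phi_{n-1}(x)+\gamma_nY_n^{-1}K_{h_n}(x-X_n),\\ \psi_n(x)&=(1-\gamma_n)\psi_{n-1}(x)+\gamma_nY_n^{-2}K_{h_n}(x-X_n).\end{aligned}\tag{1}$$
We take $\gamma_1=1$ and $0<\gamma_n<1$ for $n\ge2$, and put $\Pi_n=\prod_{j=2}^n(1-\gamma_j)$. The choice $\gamma_1=1$ is a normalization: if $\gamma_1<1$, replacing $\gamma_n$ by $\gamma_n/(1-\prod_{j\le n}(1-\gamma_j))$ leaves $r_n$ unchanged.

This estimator has the form
$$\widehat r_n(x)=\frac{\sum_{k=1}^nw_{n,k}Y_k^{-1}K_{h_{n,k}}(x-X_k)}{\sum_{k=1}^nw_{n,k}Y_k^{-2}K_{h_{n,k}}(x-X_k)},\qquad w_{n,k}\ge0,\quad\sum_{k=1}^nw_{n,k}=1,\tag{2}$$
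with $w_{n,k}=\Pi_n\Pi_k^{-1}\gamma_k$ and $h_{n,k}=h_k$. The non-recursive estimator $\widetilde r_n$ of [8] corresponds to $w_{n,k}=1/n$ and $h_{n,k}=h_n$.

We also consider a restarted estimator $\check r_n$. For $j\ge1$, the $j$-th copy of (1) processes the observations $2^{j-1}<k\le2^{j+1}$, with stepsize $1/(k-2^{j-1})$ and constant bandwidth $h_02^{-(j-1)a}$. For $2^j<n\le2^{j+1}$, $\check r_n$ is the current ratio of this copy. At most two copies run at any time, and $\check r_n$ is also of the form (2).

Let $f$ be the density of $X$. We measure performance by the expected excess *MSRE* on a compact set $W$, for a new independent pair $(X,Y)$:
$$\mathcal R(\widehat r_n)=\mathbb E\left[\left\{\left(\frac{Y-\widehat r_n(X)}Y\right)^2-\left(\frac{Y-r(X)}Y\right)^2\right\}\mathbb 1_W(X)\right].$$

## 3 Assumptions and main results

We use three assumptions.

**(A1)** $K$ is a bounded radial probability density of one of two types:

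*i)* $K$ is positive on the open unit ball and vanishes outside the closed unit ball;

*ii)* $K$ is the standard normal density.

**(A2)** The sequences $(\gamma_n)$ and $(h_n)$ are deterministic, and
$$h_n\to0,\qquad\gamma_nh_n^{-d}\to0,\qquad\sum_{k\ge1}\Pi_k^{-2}\gamma_k^2h_k^{-d}=\infty.$$

**(A3)** $Y=m(X)\,\Lambda^{\mathbb 1_A(X)}\,\varepsilon$ with $\Lambda>1$, where:

*i)* $\varepsilon>0$ is independent of $X$, is not almost surely constant, and satisfies $\mathbb E[\varepsilon^4+\varepsilon^{-8}]<\infty$;

*ii)* $f$, $m$ and $1/m$ are bounded, $m>0$, the functions $f$ and $m$ are Lipschitz on a neighbourhood of $W$, and $f>0$ on $W$;

*iii)* $A$ is a nonempty open set with $C^2$ boundary whose closure lies in the interior of $W$.

### Discussion of the assumptions

Assumption (A1) covers the uniform, Epanechnikov and Gaussian kernels. The last condition in (A2) says that any fixed set of observations contributes a vanishing share of the variance. Suppose that, as in [12], $(\gamma_n)$ and $(h_n)$ vary regularly with exponents $-\alpha$ and $-a'$, where $\alpha\le1$ and $0<a'<\alpha/d$. Then (A2) holds if $\lim n\gamma_n>(\alpha-a'd)/2$, which is the inequality used in the proof of the central limit theorem there.

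Assumption (A3) allows the log-normal errors simulated in [12]. For $d=1$, it makes $A$ a finite union of intervals with disjoint closures, and integrals over $\partial A$ are sums.

After rescaling $m$ and $\varepsilon$, we may assume that $\mathbb E\varepsilon^{-1}=\mathbb E\varepsilon^{-2}=:\rho$. Then $r=m\Lambda^{\mathbb 1_A}$, and expanding the squares gives
$$\mathcal R(\widehat r_n)=\rho\,\mathbb E\int_W\left(\frac{\widehat r_n(x)}{r(x)}-1\right)^2f(x)\,dx.\tag{3}$$

Let $\zeta$ be the first coordinate of a random vector with density $K$. We set
$$\overline K(u)=\mathbb P(\zeta>u),\qquad\mu_\nu=\mathbb E[\zeta_+^\nu],\qquad R(K)=\int K^2,$$
$$\mathcal B=\rho\int_{\partial A}f,\qquad\mathcal V=\rho^{-1}\,\mathbb E\big[(\varepsilon^{-1}-\varepsilon^{-2})^2\big]R(K)\,|W|.$$
The constants $\mathcal B$ and $\mathcal V$ are positive and do not depend on $\Lambda$. The jump enters through
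$$\theta=\frac1{\Lambda^2-1},\qquad g_+(p)=\frac\Lambda{\Lambda+1}\,\frac p{p+\theta},\qquad g_-(p)=\frac1{\Lambda+1}\,\frac p{1+\theta-p},\qquad G=g_+^2+g_-^2.$$
To an estimator (2) we attach
$$s_n(t)=\sum_kw_{n,k}\mathbb 1_{\{h_{n,k}>t\}},\qquad p_n(t)=\sum_kw_{n,k}\overline K(t/h_{n,k}),$$
$$D_n=\int_0^\infty G(p_n(t))\,dt,\qquad U_n=\sum_kw_{n,k}^2h_{n,k}^{-d}.$$
Thus $p_n(t)$ is the weight that a point at distance $t$ from a flat boundary gives to the other side. Limits in $n$ are always taken with $\Lambda$ fixed.

### 3.1 Results on the risk and on the non-recursive estimator

**Theorem 1** (Excess *MSRE*). *Let (A1) and (A3) hold. Suppose that the weights and bandwidths in (2) are deterministic and satisfy*
$$\sup_{n,k}h_{n,k}<\infty,\qquad\max_kw_{n,k}h_{n,k}^{-d}\to0,\qquad s_n(t)^2=o(U_n)\ \text{ for each }t>0.\tag{4}$$
*Then*
$$\mathcal R(\widehat r_n)=(\mathcal BD_n+\mathcal VU_n)[1+o(1)].$$
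*Condition (4) holds for $r_n$ under (A2), for $\widetilde r_n$ when $h_n\to0$ and $nh_n^d\to\infty$, and for $\check r_n$.*

**Corollary 1.** *Let (A1) and (A3) hold, and put $b=\int_0^\infty G(\overline K(t))\,dt$. Among bandwidths with $h_n\to0$ and $nh_n^d\to\infty$, the risk of $\widetilde r_n$ is asymptotically minimized by $h_n=h_*n^{-a}$, where $h_*=(d\mathcal V/(\mathcal Bb))^a$. It is then equivalent to*
$$\mathcal R_n^*=(d+1)\left[(\mathcal Bb/d)^d\,\mathcal V\right]^an^{-a}.$$
*Under (A1)i), $b\le1$ and $b\to1$ as $\Lambda\to\infty$. Under (A1)ii), $b\sim2\sqrt{\log\Lambda}$.*

With a compactly supported kernel, the constant in $\mathcal R_n^*$ is therefore bounded in $\Lambda$. We define the *cost* of an estimator by
$$\mathcal C_n(\widehat r_n)=\big(\mathcal R(\widehat r_n)/\mathcal R_n^*\big)^{d+1}.$$
To first order, the non-recursive estimator reaches the risk of $\widehat r_n$ with $n/\mathcal C_n(\widehat r_n)$ observations.

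### 3.2 Results on the recursive estimator

We start with the usual stepsizes.

**Theorem 2** (Cost of the stepsize $\gamma_0/n$). *Let (A1) and (A3) hold. Suppose that $n\gamma_n\to\gamma_0\in(a/2,\infty)$ and $h_n=h_0n^{-a}$, and put $\nu=\gamma_0/a$. Then (A2) holds and $\mathcal C_n(r_n)$ converges. The minimum of its limit over $h_0>0$ is*
$$\mathcal C(\gamma_0,\Lambda)=\frac{\gamma_0^2}{2\gamma_0-a}\left(\frac{b_\nu}b\right)^d,\qquad b_\nu=\int_0^\infty G\Big(\mathbb E\min\{1,(\zeta_+/t)^\nu\}\Big)dt.\tag{5}$$
*Moreover,*
$$b_\nu\le\Gamma(1+1/\nu)\,\Gamma(2-1/\nu)\,(\mu_\nu\Lambda^2)^{1/\nu},\tag{6}$$
*and for fixed $\nu$ the two sides of (6) are equivalent as $\Lambda\to\infty$.*

The stepsizes of [12] are $1/n$, for which $\nu=d+1$, and $h_n/\sum_{k\le n}h_k$, for which $\nu=d$. Their costs are of order $\Lambda^{2d/(d+1)}b^{-d}$ and $\Lambda^2b^{-d}$ respectively.

We now optimize over all sequences. Equal weights and a constant bandwidth up to a prescribed time reproduce $\widetilde r_n$ at that time, so a meaningful lower bound must involve many sample sizes. We use the logarithmic average
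$$\overline{\mathcal C}=\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{\mathcal C_n(r_n)}n.$$
It is at most $\limsup_n\mathcal C_n(r_n)$, and it equals the limit of $\mathcal C_n(r_n)$ when that limit exists. Set
$$c_K=1,\qquad\gamma_*=\frac{2d}{d+1}\log\Lambda\qquad\text{under (A1)}i),$$
$$c_K=\frac2{d+2}\Big(\frac d{d+2}\Big)^{d/2},\qquad\gamma_*=\frac{4d}{(d+1)(d+2)}\log\Lambda\qquad\text{under (A1)}ii).$$

**Theorem 3** (Optimal cost of recursion). *Let (A1) and (A3) hold.*

1. *Let $\mathcal C_*(\Lambda)$ be the infimum of $\overline{\mathcal C}$ over all $(\gamma_n)$ and $(h_n)$ satisfying (A2). These sequences may depend on $\Lambda$ and on the law of $(X,Y)$. Then, as $\Lambda\to\infty$,*
$$\mathcal C_*(\Lambda)\sim c_K\,\frac{e\,d}{d+1}\,\log\Lambda.$$
2. *This value is attained asymptotically by $\gamma_n=\gamma_*/(n-1+\gamma_*)$ and $h_n=h_0n^{-a}$ with the best $h_0$. That is, $\mathcal C(\gamma_*,\Lambda)\sim\mathcal C_*(\Lambda)$.*
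3. *For each $\gamma_0>0$ there are $c>0$ and $\Lambda_0$, depending only on $K$, $d$ and $\gamma_0$, with the following property. If (A2) holds, $\limsup n\gamma_n\le\gamma_0$ and $\Lambda\ge\Lambda_0$, then $\overline{\mathcal C}\ge c\,\Lambda^{2ad/\gamma_0}b^{-d}$.*

By Part 3, no other bandwidth sequence satisfying (A2) improves the order in $\Lambda$ found in Theorem 2 for a given $\gamma_0$.

### 3.3 Results on the restarted estimator

The cost is unbounded because a single pair $(\phi_n,\psi_n)$ can discount old observations only by discounting recent ones too. A second pair is enough to avoid this.

**Proposition 1.** *Let (A1) and (A3) hold, and take $h_0=h_*$. Then, for every $d\ge1$ and $\Lambda>1$,*
$$\limsup_{n\to\infty}\mathcal C_n(\check r_n)\le4e^{-2/3}<2.06.$$

## 4 An example

Take $d=1$ and the uniform kernel on $[-1,1]$, so that $a=1/2$, $\mu_1=1/4$ and $\mu_2=1/6$. Table 1 follows from the results above.

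**Table 1:** Costs with the best bandwidth $h_0n^{-1/2}$ for each stepsize, and the bound for the restarted estimator. The last column evaluates the middle one and is not a simulation.

| Estimator | Cost as $\Lambda\to\infty$ | At $\Lambda=100$ |
|---|---|---|
| $\gamma_n=h_n/\sum_{k\le n}h_k$ | $\sim\Lambda^2/8$ | $1250$ |
| $\gamma_n=1/n$ | $\sim\pi\Lambda/(6\sqrt6)$ | $21.4$ |
| $n\gamma_n\to\log\Lambda$ (optimal) | $\sim(e/2)\log\Lambda$ | $6.3$ |
| two restarted copies | $<2.06$ | $<2.06$ |

## 5 Conclusion

In model (A3), the efficiency of recursive relative regression depends on the size of the jump. The best stepsize grows with the logarithm of the jump, and no deterministic tuning satisfying (A2) avoids a logarithmic cost. Doubling the storage makes the cost bounded.

As in [12], the benchmark is the non-recursive kernel estimator, and we make no comparison with methods that locate the boundary. Data-driven stepsizes, and the regime in which $\Lambda$ grows with $n$, are left open.

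## 6 Proofs

We write $w_k$ and $h_k$ for $w_{n,k}$ and $h_{n,k}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $x$. Unless stated otherwise, they may depend on $\Lambda$.

For $0\le p\le1/2$ we have $1+\theta-p\ge p+\theta$, and hence
$$\Big(\frac\Lambda{\Lambda+1}\Big)^2\Big(\frac p{p+\theta}\Big)^2\le G(p)\le\Big(\frac p{p+\theta}\Big)^2.\tag{7}$$
In particular, $cp^2\le G(p)\le Cp^2$. The function $p_n$ is nonincreasing, is at most $1/2$, and satisfies
$$p_n(\lambda t)\ge\overline K(\lambda)\,s_n(t)\qquad(\lambda,t>0).\tag{8}$$

The lower bounds rest on a deterministic lemma. It provides a potential that must fall when the bias falls, and it limits the fall at each step.

**Lemma 1.** *Let (A1) hold and consider the weights of the recursion (1). Let $\eta\in(0,1)$ and $\lambda>0$ be such that $\omega:=\theta/(\eta^2\overline K(\lambda))\le1$. Put*
$$T_n=\frac{(1+\eta)^2(1+1/\Lambda)^2}\lambda D_n$$
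*and, for $n\ge2$,*
$$\tau_n=\frac{\gamma_n}{1-\gamma_n},\qquad Q_n=\frac{2e^{4d\eta}\,T_n^dU_n}{(1-\gamma_n)^2}.$$
*There is a real sequence $(H_n)$ such that*
$$H_{n-1}-H_n\le\tau_n\log(Q_n/\tau_n)\qquad\text{for }n\ge2,\tag{9}$$
$$H_n\le d\log(1/\omega)\log T_n+4d\eta\qquad\text{whenever }T_n\le1\text{ and }U_n\le1.\tag{10}$$

*Proof.* Restrict the integral defining $D_n$ to $(0,\lambda t)$. By (7) and (8),
$$T_n\ge t\,(1+\eta)^2\left(\frac{s_n(t)}{s_n(t)+\eta^2\omega}\right)^2\ge t\,\min\left\{1,\frac{s_n(t)}{\eta\omega}\right\}^2.$$
Consequently,
$$s_n(t)\le\eta\,\omega\sqrt{T_n/t}\qquad\text{for }t>T_n.\tag{11}$$

Let $\Phi(s)=(1+\omega)\log(1+s/\omega)$. On $[0,1]$ this function is increasing and concave, and
$$\Phi'(s)\ge1,\qquad s\Phi'(s)\le\min\{1,2s/\omega\},\qquad\Phi(s)\le2s/\omega.\tag{12}$$
Define
$$J_n=\int_0^\infty\big[\Phi(s_n(t))-\Phi(1)\mathbb 1_{\{t<1\}}\big]\frac{dt}t,\qquad H_n=dJ_n+\frac12\log U_n.$$
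The integral is finite, because $s_n(t)=1$ for small $t$ and $s_n(t)=0$ for large $t$. Since $\int_{T_n}^\infty2\eta\sqrt{T_n/t}\,dt/t=4\eta$, the bounds (11) and (12) give $J_n\le\Phi(1)\log T_n+4\eta$. As $\Phi(1)\ge\log(1/\omega)$, this proves (10).

Next, put $\chi_n(t)=\mathbb 1_{\{t<h_n\}}$. We have $s_n=(1-\gamma_n)s_{n-1}+\gamma_n\chi_n$, that is, $s_{n-1}-s_n=\tau_n(s_n-\chi_n)$. Concavity, (11) and (12) yield
$$\begin{aligned}\Phi(s_{n-1})-\Phi(s_n)&\le\tau_n\Phi'(s_n)(s_n-\chi_n)\\&\le\tau_n\Big[\mathbb 1_{\{t\le T_n\}}+2\eta\sqrt{T_n/t}\;\mathbb 1_{\{t>T_n\}}-\chi_n\Big].\end{aligned}$$
Integrating against $dt/t$, we get
$$J_{n-1}-J_n\le\tau_n\big[\log(T_n/h_n)+4\eta\big].\tag{13}$$

Finally, $U_n=(1-\gamma_n)^2U_{n-1}+\gamma_n^2h_n^{-d}$. With $y_n=\tau_n(1-\gamma_n)^2/(2h_n^dU_n)$, this gives
$$\frac12\log\frac{U_{n-1}}{U_n}=\frac12\log(1-2\tau_ny_n)-\log(1-\gamma_n)\le\tau_n(1-y_n)\le-\tau_n\log y_n.\tag{14}$$
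Add $d$ times (13) to (14). The bandwidth $h_n$ cancels, and (9) follows. $\square$

### 6.1 Proof of Theorem 1

Put $\delta_n=\max_kw_kh_k^{-d}$ and $\overline h=\sum_kw_kh_k=\int_0^\infty s_n$. By (4), $U_n\le\delta_n\to0$. Hence $s_n(t)\to0$ for each $t>0$, and $\overline h\to0$.

Let $\phi$ and $\psi$ be the numerator and denominator of (2). Let $\overline\phi$ and $\overline\psi$ be their expectations, and put $\overline r=\overline\phi/\overline\psi$. Then
$$\overline\phi=\rho\sum_kw_k\,K_{h_k}*(f/r),\qquad\overline\psi=\rho\sum_kw_k\,K_{h_k}*(f/r^2).\tag{15}$$
By (A3)*ii)*, $|f(y)-f(x)|+|m(y)-m(x)|\le C|y-x|$ for all $x\in W$ and $y\in\mathbb R^d$. In particular, $\overline\phi$ and $\overline\psi$ lie between $c$ and $C$ on $W$ for large $n$.

*Step 1: linearization.* For $x\in W$, set
$$L=(\phi-\overline r\psi)/\overline\psi,\qquad M=\psi/\overline\psi-1.$$
Both are sums of independent centred variables. For $j\in\{1,2\}$ and $q\in\{2,4\}$ we have $\mathbb E[(Y^{-j}K_h(x-X))^q]\le Ch^{-d(q-1)}$. Therefore
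$$\mathbb E[L^2+M^2]\le CU_n,\qquad\mathbb E[L^4+M^4]\le C(U_n^2+\delta_n^2U_n)=o(U_n).$$
On $\{M\ge-1/2\}$ we have $\widehat r_n-\overline r=L/(1+M)$, so $|\widehat r_n-\overline r-L|\le2|LM|$. The second moment of this bound is $o(U_n)$.

For the complementary event, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\mathbb Ee^{-u\psi}\le\exp(-u\overline\psi+Cu^2U_n)$ for all $u>0$. Hence
$$\mathbb P(M<-1/2)\le e^{-c/U_n}.$$
When $\psi>0$, let $v_k$ be the probability weights proportional to $w_kK_{h_k}(x-X_k)$. The Cauchy–Schwarz and Jensen inequalities give
$$\widehat r_n^{\,4}\le\Big(\sum_kv_kY_k^{-2}\Big)^{-2}\le\sum_kv_kY_k^4.$$
Conditioning on the $X_k$ shows that $\mathbb E\widehat r_n^{\,4}\le C$. By Cauchy–Schwarz, the event $\{M<-1/2\}$ contributes at most $Ce^{-c/U_n}$ to the second moment of $\widehat r_n-\overline r-L$. Thus, uniformly on $W$,
$$\mathbb E(\widehat r_n-\overline r-L)^2=o(U_n).\tag{16}$$

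*Step 2: variance.* Fix $x\in W\setminus\partial A$. Since $f$ and $r$ are continuous at $x$, we have $\overline r(x)\to r(x)$ and $\overline\psi(x)\to\rho f(x)/r(x)^2$. Moreover, as $(h,y)\to(0,r(x))$,
$$h^d\,\mathrm{Var}\big[K_h(x-X)(Y^{-1}-yY^{-2})\big]\to R(K)\frac{f(x)}{r(x)^2}\,\mathbb E\big[(\varepsilon^{-1}-\varepsilon^{-2})^2\big].$$
For each $t>0$, the indices with $h_k>t$ contribute at most $Ct^{-d}s_n(t)^2=o(U_n)$ to $\mathbb EL^2$ and to $U_n$. Hence $\rho\,\mathbb E[L^2]f/(r^2U_n)\to\mathcal V/|W|$ at $x$. By dominated convergence,
$$\rho\int_W\mathbb E[L^2]\,\frac f{r^2}=\mathcal VU_n[1+o(1)].\tag{17}$$

*Step 3: the mean bandwidth is negligible.* By (7) and (8) with $\lambda=1/2$, we have $\int_0^\infty s_n^2\le CD_n$. Since the bandwidths are bounded, it follows that
$$\overline h\le(Ct_0D_n)^{1/2}+Cs_n(t_0)$$
for every $t_0>0$. Using (4) and then letting $t_0\to0$, we obtain
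$$\overline h^{\,2}=o(D_n+U_n).\tag{18}$$

*Step 4: bias.* For $x\in W\setminus\partial A$, let $t(x)$ be the distance from $x$ to $\partial A$. Let $O_x$ be the one of $A$ and $A^c$ that does not contain $x$. With $Z$ of density $K$, put
$$q(x)=\sum_kw_k\,\mathbb P(x+h_kZ\in O_x).$$
Freezing $f$ and $m$ at $x$ in (15) produces errors $O(\overline h)$. We get, uniformly in $x$,
$$\frac{\overline r}r=\frac{1-q+q\Lambda}{1-q+q\Lambda^2}+O(\overline h)=1-g_+(q)+O(\overline h)\qquad\text{on }A,$$
$$\frac{\overline r}r=\frac{1-q+q/\Lambda}{1-q+q/\Lambda^2}+O(\overline h)=1+g_-(q)+O(\overline h)\qquad\text{outside }A.$$

We claim that
$$\big|\mathbb P(x+hZ\in O_x)-\overline K(t(x)/h)\big|\le Ch.\tag{19}$$
Since $\partial A$ is compact and $C^2$, there is $t_1>0$ such that the two open balls of radius $t_1$ tangent at any boundary point lie in $A$ and in $A^c$ respectively. If $t(x)>t_1/2$, both terms in (19) are at most $\mathbb P(h|Z|\ge t_1/2)\le Ch$.

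Otherwise, take orthonormal coordinates $u=(u_1,u')$ centred at a nearest boundary point, with $x=(-t(x),0)$. The set $O_x$ differs from the half-space $\{u_1>0\}$ only outside the two balls, where $2t_1|u_1|\le|u|^2$. There, either $|u_1|\ge t_1$ or $|u_1|\le|u'|^2/t_1$. For $u=x+hZ$, the first event has probability at most $\mathbb P(h|\zeta|\ge t_1/2)\le Ch$. The second has probability at most
$$\frac{2h}{t_1}\int|z'|^2\sup_{z_1}K(z_1,z')\,dz'\le Ch,$$
and it is null if $d=1$. The half-space has probability $\overline K(t(x)/h)$ because $K$ is radial. This proves (19).

The functions $g_\pm$ are Lipschitz on $[0,1]$. Hence
$$|\overline r(x)/r(x)-1|=g_\pm\big(p_n(t(x))\big)+O(\overline h),$$
with the sign $+$ on $A$ and the sign $-$ outside. Fix a small $t_0>0$. Markov's inequality gives $p_n(t)\le C\overline h/t$. By (18), the range $t>t_0$ therefore contributes $o(D_n+U_n)$ both to $D_n$ and to $\int_Wg_\pm(p_n(t(x)))^2f(x)\,dx$.

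On $\{t(x)\le t_0\}$ we use normal coordinates on each side of $\partial A$. Their Jacobian is $1+O(t_0)$, and $f$ equals its boundary value up to a factor $1+O(t_0)$. The integral over this set is thus
$$[1+O(t_0)]\int_{\partial A}f\;\int_0^{t_0}G(p_n(t))\,dt.$$
Letting $t_0\to0$ after $n\to\infty$ and using (18) again, we find
$$\rho\int_W(\overline r/r-1)^2f=\mathcal BD_n+o(D_n+U_n).\tag{20}$$
Since $\mathbb EL=0$, the expansion follows from (3), (16), (17), (20) and the triangle inequality in $L^2$.

*Step 5: condition (4).* For $\widetilde r_n$ and $\check r_n$ it is immediate, because $s_n(t)=0$ for large $n$. Now consider $r_n$ under (A2). We have $\Pi_n\to0$, since otherwise $\sum\gamma_k<\infty$ and the series in (A2) would converge. Together with $\gamma_kh_k^{-d}\to0$, this gives
$$\max_{k\le n}\,(\Pi_n/\Pi_k)\gamma_kh_k^{-d}\to0.$$
Only finitely many $h_k$ exceed a given $t>0$, so $s_n(t)=O(\Pi_n)$. Finally, $U_n/\Pi_n^2\to\infty$ by (A2). $\square$

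### 6.2 Proof of Corollary 1

The inequality of arithmetic and geometric means gives
$$\mathcal BD+\mathcal VU\ge(d+1)\big[(\mathcal BD/d)^d\,\mathcal VU\big]^a,\tag{21}$$
with equality when $\mathcal BD=d\mathcal VU$. For $\widetilde r_n$ we have $D_n=bh_n$ and $U_n=1/(nh_n^d)$. This yields $h_*$ and $\mathcal R_n^*$.

Under (A1)*i)*, $\overline K$ is positive on $[0,1)$ and vanishes on $[1,\infty)$, so the claims on $b$ follow from (7). Under (A1)*ii)*, substitute $t=2y\sqrt{\log\Lambda}$. For $y<1$, we have $\overline K(t)/\theta\to\infty$, so $G(\overline K(t))\to1$. For $y>1$, we have $G(\overline K(t))\le\Lambda^{4(1-y^2)}$. Dominated convergence completes the proof. $\square$

Theorem 1 and (21) also show that, under (4),
$$\mathcal C_n(\widehat r_n)\ge[1+o(1)]\,nD_n^dU_n/b^d,\tag{22}$$
with asymptotic equality when $\mathcal BD_n\sim d\mathcal VU_n$.

### 6.3 Proof of Theorem 2

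Since $n\gamma_n\to\gamma_0$, the sequence $(\Pi_n)$ varies regularly with exponent $-\gamma_0$. The terms of the series in (A2) then vary regularly with exponent $2\gamma_0-a-1>-1$, so (A2) holds. Karamata's theorem (see [4]) states that $\sum_{k\le n}v_k\sim nv_n/(\beta+1)$ if $(v_n)$ varies regularly with exponent $\beta>-1$. It gives
$$U_n\sim\frac{\gamma_0^2}{2\gamma_0-a}\,\frac1{nh_n^d}.$$

We have $\sum_{k\le j}w_{n,k}=\Pi_n/\Pi_j$, and $h_k>h_nt$ means $k<nt^{-1/a}$. Hence $s_n(h_nt)\to\min\{1,t^{-\nu}\}$. Fix $\nu'\in(1/2,\nu)$. Since $\gamma_k\ge a\nu'/k$ for large $k$, we have $\Pi_n/\Pi_j\le C(j/n)^{a\nu'}$ for $1\le j\le n$. Thus $s_n(h_nt)\le Ct^{-\nu'}$.

The identity $p_n(t)=\mathbb E[s_n(t/\zeta)\mathbb 1_{\{\zeta>0\}}]$ now gives
$$p_n(h_nt)\to P(t):=\mathbb E\min\{1,(\zeta_+/t)^\nu\},\qquad p_n(h_nt)\le Ct^{-\nu'}.$$
By (7) and dominated convergence, $D_n\sim b_\nu h_n$. Theorem 1 shows that $\mathcal C_n(r_n)$ converges. A suitable $h_0$ gives $\mathcal BD_n\sim d\mathcal VU_n$, and (5) follows from (22).

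Finally, $t^\nu P(t)$ increases to $\mu_\nu$ as $t\to\infty$. Substituting $t=(\mu_\nu/\theta)^{1/\nu}y$ and using (7), we get
$$b_\nu\le(\mu_\nu/\theta)^{1/\nu}\int_0^\infty\frac{dy}{(1+y^\nu)^2}=(\mu_\nu/\theta)^{1/\nu}\,\Gamma(1+1/\nu)\,\Gamma(2-1/\nu).$$
This proves (6), since $1/\theta\le\Lambda^2$. For fixed $\nu$ and $y$, we have $P(t)/\theta\to y^{-\nu}$ as $\Lambda\to\infty$. The lower bound in (7) and Fatou's lemma give the equivalence. $\square$

### 6.4 Proof of Theorem 3

*A general inequality.* Let (A2) hold. For the lower bounds we may assume that $\overline{\mathcal C}<\infty$. Take $\eta$, $\lambda$ and $\omega$ as in Lemma 1, write $\mathcal C_n=\mathcal C_n(r_n)$, and put
$$\kappa=2e^{4d\eta}\big[(1+\eta)^2(1+1/\Lambda)^2\,b/\lambda\big]^d.$$
Since $\gamma_n\to0$, (22) gives $Q_n\le[1+o(1)]\,\kappa\,\mathcal C_n/n$.

Let $N\to\infty$ along a subsequence that realizes the lower limit defining $\overline{\mathcal C}$. Then $\sum_{N/2<n\le N}\mathcal C_n/n=O(\log N)$, so some $N'\in(N/2,N]$ satisfies $\mathcal C_{N'}=O(\log N)$. By Theorem 1,
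$$T_{N'}=O\big(\mathcal R(r_{N'})\big)=O\big((\log N/N)^a\big).$$
Also $U_{N'}\to0$. Hence (10) gives
$$H_1-H_{N'}\ge\big[ad\log(1/\omega)+o(1)\big]\log N.$$

For any $z\ge e$, the inequality $\log u\le u-1$ applied to $u=Q_n/(z\tau_n)$ gives
$$\tau_n\log(Q_n/\tau_n)\le(\log z-1)\tau_n+Q_n/z.$$
The right side is nonnegative. We sum (9) up to $N'$ and extend the resulting sums to $N$. Along the subsequence, we obtain
$$ad\log(1/\omega)\le(\log z-1)\,\frac{\sum_{n=2}^N\tau_n}{\log N}+\frac{\kappa\,\overline{\mathcal C}}z+o(1).\tag{23}$$

*The lower bound in Part 1.* The choice $z=e$ removes the stepsizes from (23). Every pair of sequences satisfying (A2) therefore has
$$\overline{\mathcal C}\ge\frac{e\,ad}2\;\frac{e^{-4d\eta}}{(1+\eta)^{2d}(1+1/\Lambda)^{2d}}\left(\frac\lambda b\right)^d\log\big(\eta^2\,\overline K(\lambda)(\Lambda^2-1)\big).\tag{24}$$
Fix $\eta$ and let $\Lambda\to\infty$.

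Under (A1)*i)*, take $\lambda=1-\eta$. Then $(\lambda/b)^d\to(1-\eta)^d$, and the logarithm in (24) is equivalent to $2\log\Lambda$.

Under (A1)*ii)*, take $\lambda^2=\frac{4d}{d+2}\log\Lambda$. Then $(\lambda/b)^d\to(d/(d+2))^{d/2}$. Since $\log\overline K(\lambda)\sim-\lambda^2/2$, the logarithm in (24) is equivalent to $\frac4{d+2}\log\Lambda$.

In both cases $\omega\le1$ for large $\Lambda$, as Lemma 1 requires. Letting $\eta\to0$, we conclude that
$$\liminf_{\Lambda\to\infty}\frac{\mathcal C_*(\Lambda)}{\log\Lambda}\ge c_K\,e\,ad.$$

*The upper bound in Part 1, and Part 2.* For large $\Lambda$, Theorem 2 gives $\mathcal C_*(\Lambda)\le\mathcal C(\gamma_*,\Lambda)$. Here $\nu=\gamma_*/a\to\infty$, so (5) and (6) give
$$\mathcal C(\gamma_*,\Lambda)\le[1+o(1)]\,\frac{\gamma_*}2\left(\frac{\mu_\nu^{1/\nu}}b\right)^d\Lambda^{2d/\nu}.$$

Under (A1)*i)*, we have $\nu=2d\log\Lambda$, $\mu_\nu\le1$ and $b\to1$. The right side is at most $[1+o(1)]\,e\,ad\log\Lambda$.

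Under (A1)*ii)*, we have $\nu=\frac{4d}{d+2}\log\Lambda$, and Stirling's formula gives $\mu_\nu^{1/\nu}\sim\sqrt{\nu/e}$. The right side is equivalent to
$$\frac{2ad}{d+2}\log\Lambda\;\left(\frac d{e(d+2)}\right)^{d/2}e^{(d+2)/2}=c_K\,e\,ad\log\Lambda.$$
Both values match the lower bound, which proves Parts 1 and 2.

*Part 3.* Here $\sum_{n=2}^N\tau_n\le[\gamma_0+o(1)]\log N$. Take $\eta=\lambda=1/2$ and $z=\omega^{-ad/\gamma_0}$. Then $\omega\le1$ and $z\ge e$ once $\Lambda$ exceeds a threshold depending only on $K$, $d$ and $\gamma_0$. Inequality (23) reduces to $\overline{\mathcal C}\ge\gamma_0z/\kappa$. The claim follows, because $1/\omega=\overline K(1/2)(\Lambda^2-1)/4$ and $\kappa/b^d$ is bounded by a constant depending only on $d$. $\square$

### 6.5 Proof of Proposition 1

For $2^j<n\le2^{j+1}$, write $N=2^{j-1}$ and $y=n/N\in(2,4]$. The estimator $\check r_n$ gives equal weights to $(y-1)N$ observations and has bandwidth $h_*N^{-a}$. With this bandwidth and $N$ observations, the two terms of Theorem 1 would be $\frac d{d+1}\mathcal R_N^*$ and $\frac1{d+1}\mathcal R_N^*$. Therefore
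$$\mathcal C_n(\check r_n)=[1+o(1)]\;y\left(\frac{d+1/(y-1)}{d+1}\right)^{d+1}\le[1+o(1)]\;y\exp\left(\frac1{y-1}-1\right).$$
The logarithmic derivative of the last function of $y$ is $1/y-1/(y-1)^2$. On $[2,4]$ it changes sign once, from negative to positive. The maximum is thus at an endpoint, and it equals $\max\{2,4e^{-2/3}\}=4e^{-2/3}$. $\square$
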